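# Estimating dependence, a short proof of the parametric rate in finite contamination families

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kallenberg (2008b) estimates a copula density by adding to a starting density those products of Legendre polynomials that survive a penalized selection rule. His main theorem concerns known marginals, a known square integrable start and a fixed true density which differs from the start in finitely many coefficients. It states that, under growth conditions on the penalty and the maximal degree, the expected quadratic error is $O(n^{-1})$. This paper gives a short proof of the full theorem. One event and one exponential estimate replace three separate large deviation arguments, and a truncation of the density merges the two integrability cases. The required bound for Legendre polynomials is proved as well. The same argument gives the leading constant of the error and shows that the smaller of Kallenberg's two penalties needs no integrability beyond $L_2$.

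*Keywords and phrases:* copula, model selection, hard thresholding, Legendre polynomials, contamination family.

*Mathematics Subject Classification:* 62G07, 62H12, 62H20

## 1 Introduction

A parametric copula is easy to fit, but it may miss part of the dependence in the data. Kallenberg (2008a) proposed to correct such a copula by a few terms of a Legendre expansion. In Kallenberg (2008b) the terms are chosen from the data: the estimated coefficients up to degree $m_n$ are ranked by size, and a penalty $\Delta_n$ is charged for each one that is kept. The main result, Theorem 4.5 of that paper, treats a known start $f_0\in L_2$ and a true density with finitely many nonzero correction terms. Under further growth conditions it gives an expected quadratic error $O(n^{-1})$ in two cases: when $n\Delta_n\ge \log n\,(\log m_n)^2$, and when $n\Delta_n\ge\log n\,\log m_n$ and $f_0\in L_{2+\delta}$ for some $\delta>0$.

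The original proof, the only one we know of, follows the ranking. It bounds the probability of keeping too few coefficients by Chernoff's theorem (Lemma 4.2), that of keeping too many by Bernstein's inequality (Lemma 4.3), and combines the two (Theorem 4.1). A third estimate deals with an incorrect ranking (Theorem 4.4). The two integrability cases rest on different variance bounds, obtained from $L_p$-asymptotics of Legendre polynomials quoted from Szegö (1959).

Two observations remove most of this work. First, all three selection errors are impossible when every coefficient is estimated to within $\sqrt{\Delta_n}$, so only one probability has to be bounded. Second, for every density in $L_2$ the relevant variances are $o(\log m_n)$, and not merely $O(\log m_n)$. Hence the smaller penalty always suffices, and there are no cases to distinguish. Of the Legendre polynomials we use only their orthonormality and their generating function.

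The first observation is a standard device in the theory of thresholding, for which see Donoho and Johnstone (1994) and Donoho et al. (1996). Zhang et al. (2008, Theorem 2.7) derive consistent selection in regression from a uniform error bound. Bunea et al. (2010) use an event of the same kind for $\ell_1$-penalized density estimators, with error bounds containing a logarithmic factor. For copulas, Autin et al. (2010) study wavelet thresholding of bounded densities, and Ngounou Bakam and Pommeret (2020) study Legendre projections with a cross-validated degree. The polynomial bound in Lemma 3.1 is classical too. Our contribution is to organize the proof around the single event and to supply the variance bound of Lemma 3.2, which lets one argument cover the whole theorem.

Section 2 fixes the notation. Section 3 contains the two lemmas and the selection rule. The main theorem is proved in Section 4, and Section 5 applies it to a start for which the smaller penalty was not covered before.

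## 2 Preliminaries

We observe i.i.d. copies $(U_1,V_1),\dots,(U_n,V_n)$ of a pair $(U,V)$ with copula density $f$. The start $f_0\in L_2$ is a given copula density. Thus, as in Kallenberg's theorem, neither the marginals nor a parameter of the start are estimated. Norms refer to Lebesgue measure on the unit square, while $P$, $E$ and $\operatorname{var}$ refer to $f$. The letter $C$ stands for absolute constants, not always the same.

### 2.1 Contamination families

The Legendre polynomials $b_0,b_1,\dots$ are orthonormal on $(0,1)$ and have the generating function

$$G(z)=\{1-2(2u-1)z+z^2\}^{-1/2}=\sum_{r=0}^\infty \frac{b_r(u)}{\sqrt{2r+1}}\,z^r,\qquad |z|<1. \tag{2.1}$$

Throughout, the true density belongs to a contamination family

$$f=f_0+g,\qquad g(u,v)=\sum_{r=1}^K\sum_{s=1}^K c_{rs}b_r(u)b_s(v), \tag{2.2}$$

where $K$ and the $c_{rs}$ are unknown and do not depend on $n$. In particular $f\in L_2$. Put $c_{rs}=0$ if $\max(r,s)>K$, and let

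$$J=\{(r,s):c_{rs}\ne0\},\qquad L=|J|.$$

The set $J$ may be empty.

### 2.2 Estimation

The Fourier coefficient $c_{rs}$ is estimated by

$$\widehat c_{rs}=\frac1n\sum_{i=1}^n b_r(U_i)b_s(V_i)-\iint b_r(u)b_s(v)f_0(u,v)\,du\,dv .$$

By orthonormality, the error $Z_{rs}=\widehat c_{rs}-c_{rs}$ is the average of $n$ independent copies of

$$Y_{rs}=b_r(U)b_s(V)-E\,b_r(U)b_s(V).$$

## 3 Model selection, estimated density

Only the indices $1\le r,s\le m_n$ are examined, where $m_n\to\infty$. We take $n$ so large that $m_n\ge K$, and write

$$v_n=\max_{1\le r,s\le m_n}\operatorname{var}(b_r(U)b_s(V)),\qquad w_n=\max_{1\le r\le m_n}\int_0^1 b_r^4(u)\,du .$$

Since $(U,V)$ has a density, $v_n\ge\operatorname{var}(b_1(U)b_1(V))>0$.

### 3.1 Variance of the estimated coefficients

Up to the constant, the first lemma combines the bound $|b_r|\le\sqrt{2r+1}$ with the inequality of Stieltjes and Bernstein, see Szegö (1959, Section 7.3) and Marić and Tomić (1975). For completeness we prove both at once, by the familiar method of applying Cauchy's estimate to a derivative.

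**Lemma 3.1** *For $r\ge1$ and $0<u<1$,*

$$b_r^4(u)\le C\min\Big\{r^2,\frac1{u(1-u)}\Big\}.$$

**Proof.** Write $2u-1=\cos\theta$ with $0<\theta<\pi$, and put $\rho=1-1/(2r)$. For $|z|=\rho$ let $d\le D$ be the distances from $z$ to the two points $e^{\pm i\theta}$. These points lie on the unit circle, are $2\sin\theta$ apart and have midpoint $\cos\theta$. Hence $D\ge D_0:=\max\{1/(2r),\sin\theta\}$ and $|z-\cos\theta|\le D$, so that

$$|G'(z)|=\frac{|z-\cos\theta|}{(dD)^{3/2}}\le D_0^{-1/2}\big(|z-e^{i\theta}|^{-3/2}+|z-e^{-i\theta}|^{-3/2}\big).$$

For $|\varphi|\le\pi$ we have $|\rho e^{i\varphi}-1|^2=(1-\rho)^2+4\rho\sin^2(\varphi/2)\ge(r^{-2}+\varphi^2)/5$. Cauchy's formula for the coefficient of $z^{r-1}$ in $G'$ therefore gives

$$\frac{r\rho^{r-1}|b_r(u)|}{\sqrt{2r+1}}\le\frac1{2\pi}\int_{-\pi}^{\pi}|G'(\rho e^{i\varphi})|\,d\varphi\le \frac{C}{\sqrt{D_0}}\int_{-\infty}^\infty\frac{d\varphi}{(r^{-2}+\varphi^2)^{3/4}}\le C\sqrt{\frac r{D_0}} .$$

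As $\rho^{r-1}\ge1/2$, we get $b_r^4(u)\le CD_0^{-2}$. This is the assertion, because $\sin^2\theta=4u(1-u)$. ■

**Lemma 3.2** *If $f\in L_2$ and $m_n\to\infty$, then $v_n=o(\log m_n)$.*

**Proof.** Lemma 3.1 gives $w_n\le C\int_0^{1/2}\min\{m_n^2,1/u\}\,du=O(\log m_n)$. For $T\ge0$ insert $f\le T+f1_{\{f>T\}}$ in $E\,b_r^2(U)b_s^2(V)$. Since $\iint b_r^2(u)b_s^2(v)\,du\,dv=1$, the Cauchy–Schwarz inequality yields

$$v_n\le T+\|f1_{\{f>T\}}\|_2\,w_n. \tag{3.1}$$

Take $T=\sqrt{\log m_n}$. The norm then tends to $0$ by dominated convergence. ■

### 3.2 Selection rule, estimated density

List the $m_n^2$ index pairs as $(R_j,S_j)$ in order of decreasing $|\widehat c_{R_jS_j}|$. Given a penalty $\Delta_n>0$, Kallenberg's rule sets $S=0$ if $\widehat c_{R_1S_1}^{\,2}<\Delta_n$, and otherwise

$$S=\arg\max_{1\le k\le m_n^2}\ \sum_{j=1}^k\big(\widehat c_{R_jS_j}^{\,2}-\Delta_n\big). \tag{3.2}$$

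Ties may be broken in any way. The estimated density is $\widehat f=f_0+\widehat g_S$, where

$$\widehat g_S(u,v)=\sum_{j=1}^S\widehat c_{R_jS_j}b_{R_j}(u)b_{S_j}(v).$$

Let $g_S$ be the same sum with $c_{R_jS_j}$ in place of $\widehat c_{R_jS_j}$. Then $\|\widehat g_S-g_S\|_2^2$ is called the stochastic error and $\|g_S-g\|_2^2$ the model error.

## 4 Theoretical results

We use the conditions

$$\Delta_n\to0,\qquad m_n\to\infty,\qquad \frac{m_n\sqrt{\Delta_n}}{v_n}\to0 \tag{4.1}$$

and

$$n\Delta_n\ge\log n\,\log m_n\quad\text{for all large } n. \tag{4.2}$$

Each of the two sets of hypotheses in Theorem 4.5 of Kallenberg (2008b) contains (4.1) and implies (4.2).

### 4.1 Selecting the right dimension and Fourier coefficients

Consider the event

$$B=\big\{|Z_{rs}|<\sqrt{\Delta_n}\ \text{ for all }1\le r,s\le m_n\big\},$$

and denote its complement by $\overline B$.

**Theorem 4.1** *Assume (2.2) with $f_0\in L_2$, and (4.1). Let $\varepsilon>0$. For all large $n$:*

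*(i) on $B$ we have $S=L$ and $\{(R_j,S_j):1\le j\le S\}=J$;*

*(ii) $\displaystyle P(\overline B)\le 2m_n^2\exp\Big(-\frac{n\Delta_n}{(2+\varepsilon)v_n}\Big)$.*

*If (4.2) holds as well, then*

*(iii) $m_n\le n$ for all large $n$, and $P(\overline B)=O(n^{-c})$ for every $c>0$.*

**Proof.** (i) For large $n$ we have $|c_{rs}|\ge2\sqrt{\Delta_n}$ for all $(r,s)\in J$. On $B$ the term $\widehat c_{rs}^{\,2}-\Delta_n$ is then positive for $(r,s)\in J$ and negative for $(r,s)\notin J$. The selection rule keeps exactly the positive terms.

(ii) Put $\lambda=\sqrt{\Delta_n}/v_n$ and let $r,s\le m_n$. By Lemma 3.1 and (4.1), $|\lambda Y_{rs}|\le\eta_n:=Cm_n\lambda\to0$. Taylor's formula gives $e^x\le1+x+e^{\eta_n}x^2/2$ for $|x|\le\eta_n$, and so $Ee^{\pm\lambda Y_{rs}}\le\exp(e^{\eta_n}\lambda^2v_n/2)$. By independence and Markov's inequality,

$$P\big(|Z_{rs}|\ge\sqrt{\Delta_n}\big)\le2\exp\Big(-n\lambda\sqrt{\Delta_n}+\frac{ne^{\eta_n}\lambda^2v_n}2\Big)=2\exp\Big\{-\Big(1-\frac{e^{\eta_n}}2\Big)\frac{n\Delta_n}{v_n}\Big\}.$$

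Sum over the $m_n^2$ pairs and note that $1-e^{\eta_n}/2\to1/2$.

(iii) For large $n$, (4.1) and Lemma 3.2 give $m_n\sqrt{\Delta_n}\le v_n\le\sqrt{m_n}$, whence $m_n\le1/\Delta_n\le n$ by (4.2). By (4.2) and Lemma 3.2,

$$\frac{n\Delta_n}{v_n\log n}\ge\frac{\log m_n}{v_n}\to\infty .$$

So the bound in (ii) is $O(n^{-c})$ for every $c>0$. ■

### 4.2 Model error, stochastic error

The next theorem is the main result. It contains Theorem 4.5 of Kallenberg (2008b).

**Theorem 4.2** *Assume (2.2) with $f_0\in L_2$. For $m_n\ge K$,*

$$\|\widehat g_S-g\|_2^2=\|\widehat g_S-g_S\|_2^2+\|g_S-g\|_2^2=\sum_{j=1}^S Z_{R_jS_j}^2+\sum_{j=S+1}^{m_n^2}c_{R_jS_j}^2. \tag{4.3}$$

*Let $\sigma^2=\sum_{(r,s)\in J}\operatorname{var}(b_r(U)b_s(V))$. Under (4.1) and (4.2), for every $c>0$,*

$$E\|\widehat g_S-g_S\|_2^2=\frac{\sigma^2}n+O(n^{-c}),\qquad E\|g_S-g\|_2^2=O(n^{-c}). \tag{4.4}$$

*In particular, under these conditions $E\|\widehat f-f\|_2^2=E\|\widehat g_S-g\|_2^2=O(n^{-1})$.*

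**Proof.** The functions $\widehat g_S-g_S$ and $g_S-g$ are combinations of disjoint sets of the orthonormal products $b_r(u)b_s(v)$, which proves (4.3).

Let $Q=\sum_{(r,s)\in J}Z_{rs}^2$, so that $EQ=\sigma^2/n$, and let $n$ be large. On $B$ the stochastic error equals $Q$ and the model error is $0$, by Theorem 4.1(i). On the whole sample space, the stochastic error and $Q$ both lie between $0$ and $\sum_{r,s\le m_n}Z_{rs}^2\le Cm_n^4$, by Lemma 3.1, while the model error is at most $\|g\|_2^2$. Hence

$$\Big|E\|\widehat g_S-g_S\|_2^2-\frac{\sigma^2}n\Big|\le Cm_n^4\,P(\overline B),\qquad E\|g_S-g\|_2^2\le\|g\|_2^2\,P(\overline B).$$

Now (4.4) follows from Theorem 4.1(iii). ■

**Remark 4.1** The quantity $\sigma^2/n$ is the expected quadratic error of the moment estimator that knows $J$. Thus selection changes the expected error by less than any power of $1/n$. Kallenberg's assumptions $f_0\in L_{2+\delta}$ and $n^{-1}m_n\log n\to0$ did not have to be imposed.

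**Remark 4.2** Kallenberg's theorem on the selected dimension (Theorem 4.1 of his paper), whose hypotheses include (4.1), also follows in full. By (i) above, $P(S\ne L)\le P(\overline B)$ for large $n$. His first exponential bound is then (ii). His second follows from $v_n\le\|f\|_2w_n$, which is (3.1) with $T=0$. Both of his statements $P(S\neq L)=O(n^{-c})$ follow from (iii).

Finally, (ii) gives $P(S=L)\to1$ whenever $n\Delta_n/(v_n\log m_n)\to\infty$. By Lemma 3.2 this covers his case $n\Delta_n/(\log m_n)^2\to\infty$. It also covers his case $n\Delta_n/\log m_n\to\infty$ with $f_0\in L_{2+\delta}$, because then $v_n=O(1)$. Indeed, $f\in L_{2+\delta}$, and Lemma 3.1 bounds every $b_r^2(u)b_s^2(v)$ by $C\{u(1-u)v(1-v)\}^{-1/2}$. This function lies in $L_q$ for $q=(2+\delta)/(1+\delta)<2$, so Hölder's inequality applies.

His separate bound for the probability of an incorrect ranking (Theorem 4.4 of his paper) is not needed and is not reproved here.

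## 5 Application

Kallenberg (2008b, Remark 4.3) suggests a logarithmic maximal degree together with the smaller penalty, say

$$m_n=\lceil\log n\rceil,\qquad \Delta_n=n^{-1}\log n\,\log m_n.$$

Since $v_n$ is bounded away from $0$, conditions (4.1) and (4.2) hold. Theorem 4.2 therefore gives the parametric rate for this choice for every density of the form (2.2) with $f_0\in L_2$.

This includes starts which lie in no $L_{2+\delta}$. Let $h_k$ be the copula density that equals $4^k$ on the $4^k$ diagonal squares of side $4^{-k}$ and $0$ elsewhere, so that $\|h_k\|_p=4^{k(1-1/p)}$. With $a$ chosen so that the weights sum to $1$, the mixture

$$f_0=a\sum_{k=1}^\infty k^{-2}2^{-k}h_k$$

is a copula density with $\|f_0\|_2\le a\sum_k k^{-2}<\infty$. For $p>2$, however, $\|f_0\|_p\ge ak^{-2}2^{k(1-2/p)}$ for every $k$, and hence $f_0\notin L_p$. For this start the original theorem requires the larger penalty, whereas Theorem 4.2 applies with the suggested one.
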